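# Invertibility of Complex Random Jacobi Operators is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bi-infinite and semi-infinite tridiagonal matrices $A$ and $A_+$ whose diagonals are sampled independently from finite sets $U$, $V$, $W$ of Gaussian rationals. Chandler-Wilde and Lindner (*J. Funct. Anal.* **270** (2016)) gave explicit bounds on their almost sure spectra $\Sigma$ and $\Sigma_+$, and proved that the finite section method applies exactly when $0\notin\Sigma_+$. We show that, unless P = PSPACE, these bounds cannot be sharpened to exact descriptions that can be tested in polynomial time. Deciding whether $0\in\Sigma$, or whether $0\in\Sigma_+$, is PSPACE-hard. This holds already when the off-diagonals are any two fixed, distinct, positive rationals and only the complex main diagonal is random. With two random diagonals it is also PSPACE-hard to decide whether $\Sigma=\Sigma_+$. The same construction shows that stability of finite sets of complex $2\times2$ matrices is PSPACE-hard. For the norm of the inverse we prove a matching upper bound: $1/\|A^{-1}\|$ can be computed to within $2^{-k}$ in space polynomial in $k$ and the size of the data.

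## 1 Introduction and Main Results

Let $U,V,W\subset\mathbb C$ be finite and nonempty. We are concerned with the operators
$$(Ax)_j=u_jx_{j-1}+v_jx_j+w_jx_{j+1},\qquad u_j\in U,\ v_j\in V,\ w_j\in W,$$
on $\ell^2(\mathbb Z)$, and with their compressions $A_+$ to $\ell^2(\mathbb N)$. Suppose the entries are drawn independently from fixed distributions with supports $U$, $V$, $W$. Then $A$ and $A_+$ are almost surely *pseudoergodic* [7], which means that every finite tridiagonal matrix over $U,V,W$ occurs in them as a diagonal block. Their spectra are then deterministic sets $\Sigma$ and $\Sigma_+$ [7, 5].

Chandler-Wilde and Lindner [5] bound these sets in terms of the ellipses $\{uz+v+wz^{-1}:|z|=1\}$. They prove that $\Sigma_+=\Sigma\cup E_\cap$, where $E_\cap$ is the intersection of the interiors of the ellipses. They also reduce the applicability of the finite section method (FSM) to the single condition $0\notin\Sigma_+$. What remains is to determine $\Sigma$ and $\Sigma_+$ from $U$, $V$, $W$, a task they call intrinsically difficult. We prove a lower bound on this difficulty.

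**Related work.** For bidiagonal operators, both spectra are given by unions and intersections of disks ([12], [5, Example 2.8]), so membership can be decided in polynomial time. For tridiagonal operators, the convex hull of the spectrum is explicit [8], and further bounds are in [9, 5]. The *Hatano–Nelson operator*, in which $U$ and $W$ are singletons, is studied in [7, 10], where its spectrum is determined for certain real potentials. Convergent approximations of spectra or pseudospectra are developed in [4, 6]. We have not found a complexity lower bound for tridiagonal pseudoergodic operators in this literature.

The closest hardness results concern the joint spectral radius $\varrho$ of a finite set of matrices. Approximating $\varrho$ is NP-hard when the dimension is part of the input [13]. The question whether $\varrho\le1$ is undecidable [3], even in a fixed large dimension [2]. In dimension two, it is NP-hard to decide whether some product vanishes [1].

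**Matrix notations and known results.** We write $M$, $M_+$ and $M_n$ for the sets of all bi-infinite, semi-infinite and $n\times n$ tridiagonal matrices over $U,V,W$. The letters $A$ and $A_+$ are reserved for pseudoergodic operators, and operator norms refer to $\ell^2$. The diagonal block of $B$ with indices $j,\dots,k$ is $B_{[j,k]}$. We use three facts from [5].

**(F1)** [5, Proposition 2.1, Corollaries 2.4 and 2.5] We have $\Sigma\subset\Sigma_+$. If $\lambda\notin\Sigma$, then all $B_+-\lambda I$ with $B_+\in M_+$ are Fredholm with the same index, and $\lambda\in\Sigma_+$ iff this index is nonzero.

**(F2)** [5, Theorem 2.7] If $\min_W|w|>\max_U|u|$, then this index is $+1$ on $\Sigma_+\setminus\Sigma$.

**(F3)** [5, Theorem 3.1, Corollary 4.2, Propositions 4.6 and 4.10] The following are equivalent: $0\notin\Sigma_+$; the full FSM applies to $A$; it applies to $A_+$; all $F\in\bigcup_nM_n$ are invertible with uniformly bounded inverses. In that case $\|A^{-1}\|=\|A_+^{-1}\|=\sup_F\|F^{-1}\|$.

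**Complexity conventions.** Sets are given as lists of numbers in $\mathbb Q(i)$, written in binary. Precision parameters $k$ are written in unary. PSPACE is the class of languages decidable in polynomial space. It contains NP and is closed under complements.

Throughout, we fix a language in PSPACE and call an input *positive* or *negative* according to whether it belongs to the language. Constants in $O(\cdot)$ depend only on the fixed numbers $\theta,\vartheta$ introduced below. We write $O^*(X)$ for a quantity of modulus at most $2^PX$, where $P$ is a fixed polynomial in the input length. These bounds are uniform in the lengths of all walks and matrices, and in parameters not yet chosen. Choosing a parameter *large* or *small* means setting it equal to $2^{\pm P}$ for a sufficiently large such polynomial.

**Main results.** Fix positive rationals $u\ne w$, and let $U=\{u\}$, $W=\{w\}$. Theorem 4.1 shows that, given a finite $V\subset\mathbb Q(i)$ and $k$, it is PSPACE-hard to distinguish between
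$$0\in\Sigma\qquad\text{and}\qquad 0\notin\Sigma_+\ \text{ with }\ \|A^{-1}\|=\|A_+^{-1}\|\le2^k.\tag{1}$$
Hence invertibility of $A$, invertibility of $A_+$, and applicability of the FSM are PSPACE-hard for the Hatano–Nelson operator with a complex potential. Unless NP = PSPACE, no family of inner or outer spectral bounds with short, efficiently checkable certificates can be exact for all such operators. Section 6 shows that problem (1) is PSPACE-complete.

Theorem 5.1 concerns the gap between the two spectra. For $W=\{1\}$ and finite $U,V\subset\mathbb Q(i)$, it is PSPACE-hard to decide whether the explicit set $E_\cap$ adds anything to $\Sigma$. The same proof shows that deciding $\varrho<1$ is PSPACE-hard for $2\times2$ matrices over $\mathbb Q(i)$ (Corollary 5.2).

**Main techniques.** Three features obstruct the simulation of a computation. Any entry may follow any other, the model is invariant under reflection, and the transfer matrices act projectively on just one complex variable.

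We use the real and imaginary parts of that variable as two registers, which hold consecutive configurations of a Turing machine. A copying error changes the growth rate of the determinants of finite sections. Sidon sets, in which pairwise sums determine the summands, penalise sequences of entries that do not follow a prescribed graph. A further perturbation penalises changes of direction.

Several ingredients are standard: the clocked simulation of a machine, the Sidon set, and the use of telescoping potentials as in ergodic optimisation. The substitution in Section 4 is the usual correspondence between discrete Schrödinger operators and Kronig–Penney models, here with complex lengths.

## 2 A Quadratic Problem for Walks

Fix a rational $\vartheta$ with $0<|\vartheta|<1$. Let $S$ be the forward shift on $\mathbb Z$, let $J=S+S^{-1}$, and put
$$C=(1+\vartheta^2-\vartheta J)^{-1}=\Big(\frac{\vartheta^{|j-k|}}{1-\vartheta^2}\Big)_{j,k\in\mathbb Z}.$$
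Finite sequences are always extended by zero. For such a sequence $\rho$, define
$$Q(\rho)=\rho^\top C\rho=\sum_{j\in\mathbb Z}\xi_j^2,\qquad \xi_j=\sum_{k\ge0}\vartheta^k\rho_{j-k}=\vartheta\xi_{j-1}+\rho_j.\tag{2}$$
There is no complex conjugation in (2). Clearly
$$\rho^\top C\rho'=O(\|\rho\|_1\|\rho'\|_\infty),\qquad\text{and}\qquad Q(\rho)\ge\tfrac14\|\rho\|_2^2\ \text{ for real }\rho.\tag{3}$$
Reversing $\rho$ does not change $Q(\rho)$. If $\rho$ is cut into $d+1$ consecutive pieces, then $Q(\rho)$ differs from the sum of the values of $Q$ on the pieces by $O(d\|\rho\|_\infty^2)$.

Consider a simple undirected graph with complex *labels* $\rho_a$ on its vertices and real *weights* $c_{ab}=c_{ba}$ on its edges. The *energy* of a walk $a_1,\dots,a_n$ is
$$\mathcal E=\operatorname{Re}Q(\rho_{a_1},\dots,\rho_{a_n})+\sum_{j=2}^nc_{a_{j-1}a_j}.$$
By changing the weights, we can cancel any term $\sum f(a_{j-1},a_j)$ with $f$ real and symmetric. Up to two end terms, the same is true of $\sum f(a_j)$. We call such terms *local*.

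**Proposition 2.1** *From each input one can compute, in polynomial time, a graph with labels $\rho_a\in\mathbb Q(i)$ and weights $c_{ab}\in\mathbb Q$, and positive integers $\phi_a$, with the following properties.*

**a)** *$\operatorname{Re}\rho_a=\phi_a^2$, and $\phi_a+\phi_b=\phi_{a'}+\phi_{b'}$ only if $\{a,b\}=\{a',b'\}$.*

**b)** *If the input is positive, there is an infinite walk whose first $n$ vertices have energy $\mathcal E\ge n-O^*(1)$ for every $n$.*

**c)** *If the input is negative, every walk with $n$ vertices has energy $\mathcal E\le-n+O^*(1)$.*

**Proof.** *Step 1: a cycle problem.* Take a deterministic one-tape machine that decides the language in polynomial space and has a unique accepting configuration. Regard halting configurations as their own successors. Encode configurations cell by cell as bit strings $K$ of polynomial length $h$, so that the computation takes fewer than $2^h$ steps. On strings $(K,c)$ of length $\ell=2h$, with a counter $0\le c<2^h$, define the relation
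$$(K,c)\to(\text{successor of }K,\ c+1)\quad(c<2^h-1),\qquad (K_{\rm accept},2^h-1)\to(K_{\rm initial},0).$$
Every cycle must use the second rule. Hence there is a cycle iff the input is positive.

A nondeterministic automaton of polynomial size can check $X\to Y$ by reading $X$ and $Y$ simultaneously, bit by bit. So we can construct a directed multigraph with layers $0,\dots,\ell$, with one vertex in each extreme layer and a pair of bits on each arc, whose full paths spell exactly the pairs $X\to Y$.

Glue two copies of this graph into a ring with layers $s\in\mathbb Z/2\ell\mathbb Z$. Call a full passage through one copy a *lap*. We identify a string $X$ with the integer $\sum_j2^{j-1}X_j$.

*Step 2: two registers.* Put $\Theta=\vartheta^4$. Let $(\iota,\iota')=(1,i)$ in the first copy and $(\iota,\iota')=(i,1)$ in the second. To an arc that enters layer $j$ of a copy and carries the bits $(X_j,Y_j)$, assign the map
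$$z\mapsto\Theta z+b,\qquad b=2^{j-1}\Theta^j(\Theta^{-\ell}\iota'Y_j-\iota X_j).$$
A lap that spells $X\to Y$ then acts by $z\mapsto\Theta^\ell(z-\iota X)+\iota'Y$.

Let the $k$th lap of a directed walk spell $X^{(k)}\to Y^{(k)}$. Let $e_k$ be the coordinate of $z$ in the direction $\iota$ at the end of this lap. Since the two directions alternate,
$$e_k=\Theta^{2\ell}e_{k-2}+\Theta^\ell\big(Y^{(k-1)}-X^{(k)}\big),\qquad k\ge3.\tag{4}$$
If the input is positive, we can follow a cycle forever, and then the $e_k$ decay geometrically.

If the input is negative, then among any $2^\ell$ consecutive indices there is one with $Y^{(k-1)}\ne X^{(k)}$, since otherwise the relation would have a cycle. At such an index, (4) gives $e_k^2+e_{k-2}^2\ge\frac12\Theta^{2\ell}$. Thus, over $L$ laps,
$$\sum e_k^2\ge\tfrac14\Theta^{2\ell}\big(2^{-\ell}(L-2)-1\big).\tag{5}$$

*Step 3: realising $-\sum e_k^2$ as an energy.* Put $P_\ell(z)=(\operatorname{Re}z)^2$, $P_0(z)=(\operatorname{Im}z)^2$, and $P_s=0$ for the other layers. Let $D=\vartheta^2+\vartheta^4+\vartheta^6+\vartheta^8$. Define real quadratic forms on $\mathbb C$ by
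$$H_s(z)=\sum_{j\ge0}\Theta^{2j}\big(D\operatorname{Re}(z^2)+P_{s+j}(z)\big).$$
Their coefficients are rational, because $P_s$ is periodic in $s$. They satisfy $H_s-\Theta^2H_{s+1}-P_s=D\operatorname{Re}(z^2)$.

Give all existing vertices the label $0$. Subdivide each arc by three new vertices with labels $y$, $\vartheta^{-2}b-\vartheta y$ and $0$, where $y$ is still to be chosen. Suppose that the sequence $\xi$ of (2) has the value $z$ at the tail of the arc, in layer $s$. Its next four values are then
$$z_1=\vartheta z+y,\qquad z_2=\vartheta^2z+\vartheta^{-2}b,\qquad z_3=\vartheta z_2,\qquad z_4=\Theta z+b.$$
We claim that there are $y\in\mathbb Q(i)$ and $c\in\mathbb Q$ with
$$\operatorname{Re}(z_1^2+z_2^2+z_3^2+z_4^2)+c=H_s(z)-H_{s+1}(z_4)-P_s(z)\qquad(z\in\mathbb C).\tag{6}$$
The quadratic parts agree by the choice of $H_s$. The term $2\vartheta\operatorname{Re}(yz)$ ranges over all real linear forms, so $y$ can be chosen to match the linear parts. Then $c$ is chosen to match the constants.

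Give one of the four new edges the weight $c$ and the others the weight $0$. All labels and weights have polynomially many bits, so $\xi_j=O^*(1)$ along every walk.

Along a directed walk, (6) telescopes to $\mathcal E=-\sum e_k^2+O^*(1)$. For a positive input we therefore have an infinite directed walk with $\mathcal E=O^*(1)$ on all initial segments. For a negative input, (5) shows that every directed walk with $n$ vertices satisfies
$$\mathcal E\le-2\kappa n+O^*(1),\qquad \kappa=\frac{\Theta^{2\ell}2^{-\ell}}{32\ell}.\tag{7}$$
The same bound holds for reversed directed walks.

*Step 4: forgetting the directions.* Assign class $0$ to the old vertices, and classes $1,2,3$ to the three vertices on each arc. Every step of a walk in the undirected graph changes the class by $\pm1$ modulo $4$. We say that the walk *turns* at $j$ if $a_{j-1}$ and $a_{j+1}$ have the same class.

A walk without turns is directed or reversed. For a negative input, cutting a walk after each of its $d$ turns and using (7) gives
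$$\mathcal E\le-2\kappa n+O^*(d+1).\tag{8}$$

Put $\chi_a=1$ on classes $0,1$ and $\chi_a=-1$ on classes $2,3$. Along a walk, $J\chi$ equals $\pm2$ at the turns. Elsewhere it vanishes, except for at most four entries $\pm1$ at the ends. With $\tau=\vartheta/(1+\vartheta^2)$, we have the identity
$$C=\frac{I+\tau J}{1+\vartheta^2}+\tau^2JCJ.$$
So $\operatorname{Re}Q(\rho)$ and $\tau^2\operatorname{Re}Q(J\rho)$ differ by local terms.

Replace $\rho_a$ by $\rho_a+i\Psi\chi_a$, where $\Psi\ge1$, and adjust the weights to cancel the change in these local terms. The new energy is
$$\mathcal E'=\mathcal E+\tau^2\operatorname{Re}\big[Q(J\rho+i\Psi J\chi)-Q(J\rho)\big]+O^*(\Psi^2).$$
By (3), $\mathcal E'=\mathcal E+O^*(\Psi^2)$ if $d=0$, and in general
$$\mathcal E'\le\mathcal E-\tau^2\Psi^2d+O^*(\Psi d+\Psi^2).$$
Choose $\Psi$ large, so that the negative term absorbs the terms proportional to $d$ here and in (8). Then add $\kappa$ to every weight. Now b) and c) hold with $\kappa n$ in place of $n$.

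*Step 5: normalisation.* Since $C$ maps constant sequences to constant sequences, adding a constant of size $O^*(1)$ to all labels changes the energy by local terms and $O^*(1)$. So we may assume that $\operatorname{Re}\rho_a\ge1$.

Number the vertices $1,\dots,N$. For $\Lambda\ge1$, let $\phi_a$ be the least integer with
$$\phi_a\ge\Lambda\sqrt{\operatorname{Re}\rho_a},\qquad \phi_a\equiv a+2Na^2\pmod{6N^3}.$$
Then $\phi_a+\phi_b$ determines $(a+b)+2N(a^2+b^2)$. This number determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$.

Take the new labels $\phi_a^2+i\Lambda^2\operatorname{Im}\rho_a=\Lambda^2\rho_a+O^*(\Lambda)$ and the new weights $\Lambda^4c_{ab}$. The new energy is $\Lambda^4\mathcal E+O^*(\Lambda^3n)$. Since $\kappa^{-1}=O^*(1)$, choosing $\Lambda$ large gives a), b) and c). ∎

## 3 Determinants of Finite Jacobi Matrices

In both constructions below, the entries of $F\in M_n$ have the form
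$$v_j=G_j(1+\theta+\varepsilon_j),\qquad u_jw_{j-1}=\theta\,G_{j-1}G_j(\zeta_j+\delta_j),\tag{9}$$
where $G_j\ne0$ and $\varepsilon_j,\delta_j$ are small. Put $\zeta_1=\delta_1=0$. The three-term recurrence for the leading minors gives
$$\det F=\prod_{j=1}^nG_jr_j,\qquad r_0=1,\qquad r_j=1+\theta+\varepsilon_j-\frac{\theta(\zeta_j+\delta_j)}{r_{j-1}}.\tag{10}$$
We study this recursion for arbitrary sequences $\zeta,\varepsilon,\delta$, in two cases:

**(I)** $0<\theta<1$ and $\zeta_j\in[-1,1]$;

**(II)** $\theta=-\frac1{100}$ and $|\zeta_j|\le1$.

Write $\Phi(\zeta,\varepsilon,\delta)=\sum_{j=1}^n\log r_j$ and $\eta=\max(\|\varepsilon\|_\infty,\|\delta\|_\infty)$. Let $\mathbf 1$ be the sequence with $\zeta_j=1$ for all $j\ge1$. The next lemma separates the effect of $\zeta$ from that of the small perturbations.

**Lemma 3.1** *In either case there is an $\eta_0>0$, depending only on $\theta$, such that the following hold for $\eta\le\eta_0$.*

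**a)** *All $r_j$ lie in a fixed compact subset of $\{\operatorname{Re}r>|\theta|\}$. If $\zeta=\mathbf 1$, then $r_j=1+O(\eta)$.*

**b)** *Changing one $\zeta_j$ changes $\Phi$ by $O(1)$.*

**c)** *If exactly $s$ of the $\zeta_j$ differ from $1$, then*
$$\Phi(\zeta,\varepsilon,\delta)=\Phi(\zeta,0,0)+\Phi(\mathbf 1,\varepsilon,\delta)+O(s\eta).$$

**Proof.** In case (I), the map $r\mapsto1+\theta-\theta\zeta_j/r$ sends $[1,1+2\theta]$ into itself, with derivative of modulus at most $\theta$. Let $\Omega$ be the set of complex numbers within a sufficiently small fixed distance of this interval. In case (II), let $\Omega=\{|r-1|\le\frac1{10}\}$.

For small $\eta_0$, all the maps in (10) send $\Omega$ into itself with a common Lipschitz constant less than $1$. The point $1$ is fixed when $\zeta_j=1$ and $\eta=0$. This gives a). It also gives b), because the effect of one change decays geometrically.

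For c), suppose $\eta>0$ and consider
$$f(z)=\Phi(\zeta,z\varepsilon,z\delta)-\Phi(\mathbf 1,z\varepsilon,z\delta).$$
This function is holomorphic for $|z|\le\eta_0/\eta$, and it is $O(s)$ there by b). The Schwarz lemma gives $f(1)-f(0)=O(s\eta)$. Since $\Phi(\mathbf 1,0,0)=0$, this is c). ∎

## 4 Invertibility and the Finite Section Method

**Theorem 4.1** *Fix positive rationals $u\ne w$, and let $U=\{u\}$, $W=\{w\}$. From each input one can compute, in polynomial time, a finite set $V\subset\mathbb Q(i)$ and an integer $k$, written in unary, such that:*

**a)** *if the input is positive, then $0\in\Sigma$;*

**b)** *if the input is negative, then $0\notin\Sigma_+$ and $\|A^{-1}\|=\|A_+^{-1}\|\le2^k$.*

After transposing and scaling, we may assume that $u=1$ and $w=\theta\in(0,1)$. Take the graph of Proposition 2.1 for $\vartheta=\theta^2$. The set $V$ will have one element for each vertex and one for each edge.

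Put
$$p_*=\frac\theta{1-\theta},\qquad \psi(p)=\log(1+1/p)-2p.$$
All derivatives of $\psi$ at $p_*$ are rational, and $\psi'(p_*)<0<\psi''(p_*)$. So there is a rational polynomial $\mathcal P(z)=p_*+z+\alpha z^2+\cdots$ with
$$\psi(\mathcal P(z))=\psi(p_*)+\psi'(p_*)z+O(|z|^5),\qquad \alpha=-\frac{\psi''(p_*)}{2\psi'(p_*)}>0.$$
Let $K=\alpha^2(1-\vartheta^2)/(2\vartheta)$. For a small parameter $t>0$, define
$$p_a=\mathcal P(it\phi_a),\qquad \gamma_{ab}=K\Big[(1+\vartheta)^2c_{ab}+\tfrac12\operatorname{Re}(\rho_a^2+\rho_b^2)\Big],$$
$$\pi_{ab}=2p_*+it(\phi_a+\phi_b)+i\alpha t^2\operatorname{Im}(\rho_a+\rho_b)-t^4\gamma_{ab}.$$
Because $\operatorname{Re}\rho_a=\phi_a^2$, these choices give
$$\operatorname{Re}\psi(p_a)=\psi(p_*)+O^*(t^5),\qquad \pi_{ab}-p_a-p_b=\alpha t^2(\rho_a+\rho_b)+O^*(t^3).\tag{11}$$
Let $V$ consist of the *vertex letters* and the *edge letters*
$$v_a=i\,p_*\Big(\frac1{p_a}+\frac1{1+p_a}\Big),\qquad v_{ab}=-i(1-\theta)(1+\pi_{ab}).$$
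They lie within $O^*(t)$ of $i(1+\theta)$ and $-i(1+\theta)$, respectively.

**Proposition 4.2** *Let $t$ be small and put $\beta=Kt^4/2$. If the input is negative, then $|\det F|\ge e^{\beta n}$ for all $n$ and all $F\in M_n$. If it is positive, there are $F_n\in M_n$ with $|\det F_n|=O(e^{-\beta n})$.*

**Proof.** We are in case (I) of Section 3. Take $G_j=i$ at vertex letters and $G_j=-i$ at edge letters. Then $\varepsilon_j=O^*(t)$ and $\delta=0$. For $j\ge2$, we have $\zeta_j=1$ between letters of different kinds and $\zeta_j=-1$ between letters of the same kind.

Split the diagonal of $F$ into maximal stretches in which the two kinds alternate, and let $s$ be their number. Exactly $s$ of the $\zeta_j$ differ from $1$, counting $\zeta_1=0$. Lemma 3.1 c) gives
$$\log|\det F|=\Phi(\zeta,0,0)+\operatorname{Re}\Phi(\mathbf 1,\varepsilon,0)+O^*(st).\tag{12}$$
In the recursion for $\Phi(\zeta,0,0)$, every $r_j$ is at least $1$, and $r_j\ge1+\theta$ whenever $\zeta_j\ne1$. Hence
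$$s\log(1+\theta)\le\Phi(\zeta,0,0)=O(s).\tag{13}$$

We now compute the contribution $\Delta$ of one stretch to $\operatorname{Re}\Phi(\mathbf 1,\varepsilon,0)$. In this recursion every $r_j$ is $1+O^*(t)$. So a bounded number of terms at the ends of the stretch contribute only $O^*(t)$. In particular, $\Delta=O^*(t)$ if the stretch has no vertex letter.

Otherwise, let $a_1,\dots,a_m$ be its vertices, and write $p_j=p_{a_j}$ and $q_j=p_j/(1+p_j)=\theta+O^*(t)$. For $2\le j\le m$, let $\pi_j$ and $\gamma_j$ belong to the edge letter that stands between $a_{j-1}$ and $a_j$. This letter need not represent an edge joining these two vertices. Put
$$\mu_j=\pi_j-p_{j-1}-p_j\qquad(2\le j\le m).$$

Let $r_j^+$ be the value of the recursion at the letter of $a_j$, and let $r_j^-$ be the preceding value. Write $r_j^-=(1-\theta)(1+p_j+x_j)$, so that $x_j=O^*(t)$. Then (10) reads
$$r_j^+=p_*\Big(\frac1{p_j}+\frac1{1+p_j}-\frac1{1+p_j+x_j}\Big),\qquad r_{j+1}^-=(1-\theta)(1+\pi_{j+1})-\frac\theta{r_j^+}.$$
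Simplifying, we obtain the exact identities
$$r_j^-r_j^+=\frac\theta{q_j}\big(1+(1-q_j^2)x_j\big),\qquad x_{j+1}=\mu_{j+1}+\frac{q_j^2x_j}{1+(1-q_j^2)x_j}.\tag{14}$$
Expanding both to second order in $x_j$ gives, for $j<m$,
$$\log(r_j^-r_j^+)=\log\frac\theta{q_j}+\mu_{j+1}+x_j-x_{j+1}-\tfrac12(1-q_j^4)x_j^2+O(|x_j|^3).\tag{15}$$
The first two terms on the right add up to
$$\big(\psi(p_j)-\psi(p_*)\big)+(\pi_{j+1}-2p_*)+(p_j-p_{j+1}).$$
By (14) we also have $x_{j+1}=\mu_{j+1}+\vartheta x_j+O^*(t|x_j|)$. Comparing this with (2), we get
$$\|x\|_2=O(\|\mu\|_2)+O^*(t),\qquad \sum x_j^2=Q(\mu)+O^*(t^2+t\|\mu\|_2^2).$$
Now sum (15), take real parts, and use the first formula in (11). The differences telescope, leaving
$$-\Delta=t^4\sum_{j=2}^m\gamma_j+\frac{1-\vartheta^2}2\operatorname{Re}Q(\mu)+O^*\big(t+mt^5+t\|\mu\|_2^2\big).\tag{16}$$

If the letter between $a_{j-1}$ and $a_j$ is $v_{ab}$, put $\omega_j=\phi_a+\phi_b-\phi_{a_{j-1}}-\phi_{a_j}$. By Proposition 2.1 a), this integer vanishes exactly when $\{a,b\}=\{a_{j-1},a_j\}$. Let $d$ be the number of nonzero $\omega_j$. Cutting at these places splits $a_1,\dots,a_m$ into $d+1$ walks.

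Let $\rho=(\rho_{a_1},\dots,\rho_{a_m})$. By (11),
$$\mu=it\omega+\alpha t^2(I+S)\rho+f.$$
Here $f_j=O^*(t^2)$ at the $d$ cuts and at $j=1,m+1$, while $f_j=O^*(t^3)$ at the remaining indices between $2$ and $m$. Therefore $\|\mu\|_2^2=O^*(dt^2+mt^4)$, and (3) gives
$$Q(\mu)=-t^2Q(\omega)+\alpha^2t^4Q\big((I+S)\rho\big)+O^*\big((d+1)t^3+mt^5\big).$$
The identity $\vartheta(2I+J)C=(1+\vartheta)^2C-I$ shows that
$$\vartheta\,Q\big((I+S)\rho\big)=(1+\vartheta)^2Q(\rho)-\sum_j\rho_{a_j}^2.$$
Insert these two formulas into (16). The sum of squares is cancelled by the second term in the definition of $\gamma_{ab}$, apart from terms at the cuts and ends. We find
$$-\Delta=K(1+\vartheta)^2t^4\sum\mathcal E-\frac{1-\vartheta^2}2\,t^2Q(\omega)+O^*(t+dt^3+mt^5),\tag{17}$$
where the sum runs over the $d+1$ walks.

Suppose the input is negative. Then $\sum\mathcal E\le-m+O^*(d+1)$, and $Q(\omega)\ge d/4$ by (3). For small $t$, (17) yields $\Delta\ge Kt^4m-O^*(t)$. The stretch has at most $2m+1$ letters, so (12) and (13) give
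$$\log|\det F|\ge s\log(1+\theta)+\beta n-O^*(st)\ge\beta n.$$

Suppose the input is positive. List alternately the vertex letters and edge letters of the walk in Proposition 2.1 b), and let $F_n$ have the first $n$ of them on its diagonal. Then $s=1$ and $d=0$. For small $t$, (12), (13) and (17) give $\log|\det F_n|\le-\beta n+O(1)$. ∎

**Proof of Theorem 4.1.** Fix $t$ as in Proposition 4.2. The elements of $V$ are Gaussian rationals that can be computed in polynomial time.

**a)** The subdiagonal entries equal $1$, so $|(F_n^{-1})_{n1}|=1/|\det F_n|\to\infty$. By (F3), $0\in\Sigma_+$.

The Toeplitz operator with a vertex letter $v_a$ on its diagonal has the symbol $z+v_a+\theta z^{-1}$. On the unit circle, the imaginary part of this symbol is at least $2\theta-O^*(t)>0$. So this member of $M_+$ is invertible. If $0\notin\Sigma$, the common index in (F1) would be zero, contradicting $0\in\Sigma_+$. Hence $0\in\Sigma$.

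**b)** Factor $F\in M_n$ as $F=LR$. Here $R$ is upper bidiagonal, with diagonal $G_jr_j$ and superdiagonal $\theta$. The matrix $L$ is unit lower bidiagonal, with $L_{j+1,j}=1/(G_jr_j)$. Lemma 3.1 a) gives $\|R^{-1}\|=O(1)$. For $j>l$,
$$|(L^{-1})_{jl}|=|r_l\cdots r_{j-1}|^{-1}.$$
If we replace $\zeta_l$ by $0$, then $r_1,\dots,r_{l-1}$ are unchanged and $|r_l\cdots r_{j-1}|$ becomes $|\det F_{[l,j-1]}|$. Apply Lemma 3.1 b) to the first $j-1$ indices, and then Proposition 4.2. This gives
$$|(L^{-1})_{jl}|=O\big(|\det F_{[l,j-1]}|^{-1}\big)=O(e^{-\beta(j-l)}).$$
Thus $\|F^{-1}\|=O(1/\beta)$, uniformly in $n$ and $F$. Since $\log(1/\beta)$ is polynomially bounded, (F3) completes the proof. ∎

**Corollary 4.3** *Fix $U=\{u\}$ and $W=\{w\}$, with positive rationals $u\ne w$. Given a finite $V\subset\mathbb Q(i)$, each of the following is PSPACE-hard:*

- *deciding whether $A$ is invertible;*
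- *deciding whether $A_+$ is invertible;*
- *deciding whether the full FSM applies to $A$, or to $A_+$;*
- *given also $k$, computing the distance from $0$ to $\Sigma$, or to $\Sigma_+$, to within $2^{-k}$.*

**Proof.** Combine Theorem 4.1 with (F1) and (F3). Both distances are $0$ in case a) of the theorem, and at least $2^{-k}$ in case b). An error of at most $2^{-k-2}$ therefore separates the two cases. ∎

## 5 The Gap Between the Two Spectra

**Theorem 5.1** *Let $W=\{1\}$. From each input one can compute, in polynomial time, finite sets $U,V\subset\mathbb Q(i)$ such that $\Sigma=\Sigma_+$ if the input is positive, and $0\in\Sigma_+\setminus\Sigma$ if it is negative. In particular, deciding whether $\Sigma=\Sigma_+$ is PSPACE-hard.*

Let $\theta=-\frac1{100}$, and take the graph of Proposition 2.1 for $\vartheta=\theta$. Put
$$h=\frac1{10\max_a\phi_a},\qquad \gamma_{ab}=\frac{1+\theta}{2|\theta|}\,c_{ab}.$$
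For a small parameter $t>0$, compute $g_a\in\mathbb Q(i)$ within $t^3$ of
$$\exp\Big(ih\phi_a+\frac{t\operatorname{Im}\rho_a}{1-\theta}\Big).$$
With $a$ running over the vertices and $\{a,b\}$ over the edges, let
$$V=\{i^kg_a(1+\theta+it\rho_a):\ 0\le k\le3\},\qquad U=\{\pm\theta g_ag_b(1+t^2\gamma_{ab})\}.$$

**Proposition 5.2** *Let $t$ be small and put $\beta=t^2/3$. If the input is negative, then $|\det F|=O(e^{-\beta n})$ for all $F\in M_n$. If it is positive, there is a $B_+\in M_+$, using only letters with $k=0$, whose leading $n\times n$ sections satisfy $\log|\det F_n|\ge\beta n-O(1)$.*

**Proof.** Let $v_j$ belong to the vertex $a_j$ and the exponent $k_j$. We are in case (II) of Section 3, with $G_j=i^{k_j}g_{a_j}$ and $\varepsilon_j=it\rho_{a_j}$. If $u_j$ belongs to the edge $\{a,b\}$ and the sign $\pm$, take
$$\zeta_j=\pm\,i^{-k_{j-1}-k_j}\exp\big(ih(\phi_a+\phi_b-\phi_{a_{j-1}}-\phi_{a_j})\big).$$
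The angle in the exponential is an integer multiple of $h$, of modulus at most $1/5$. So there are two possibilities:

- $\zeta_j=1$. Then $\{a,b\}=\{a_{j-1},a_j\}$ and $\delta_j=t^2\gamma_{ab}$.
- $|\zeta_j-1|\ge h/2$. Then $\delta_j=O^*(t)$.

Let $d$ be the number of indices $j\ge2$ of the second kind. They cut $a_1,\dots,a_n$ into $d+1$ walks.

First consider $\Phi(\zeta,0,0)$. With $x_j=r_j-1$ and $y_j=\zeta_j-1$, the recursion is
$$x_j(1+x_{j-1})=\theta(x_{j-1}-y_j).$$
Since $|x_j|\le\frac1{10}$, it follows that $\|x\|_2\le2|\theta|\|y\|_2$. Summing the recursion gives
$$(1-\theta)\sum x_j=|\theta|\sum y_j-\sum x_jx_{j-1}-\theta x_n.$$
We have $\operatorname{Re}y_j\le-\frac12|y_j|^2$ and $\log|1+x_j|\le\operatorname{Re}x_j+\frac12|x_j|^2$. Hence
$$(1-\theta)\operatorname{Re}\Phi(\zeta,0,0)\le-\tfrac12|\theta|\|y\|_2^2+2\|x\|_2^2+1\le1-\frac{dh^2}{1000}.\tag{18}$$

Next consider $\Phi(\mathbf 1,\varepsilon,\delta)$. Here $\sigma_j=\log r_j$ is $O^*(t)$, and expanding (10) gives
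$$\sigma_j-\theta\sigma_{j-1}=\varepsilon_j-\theta\delta_j-\tfrac12\sigma_j^2-\tfrac\theta2\sigma_{j-1}^2+O^*(t^3+t|\delta_j|).\tag{19}$$
Let $\xi$ be the sequence (2) for $\rho=(\rho_{a_1},\dots,\rho_{a_n})$. By (19), $\sum_{j=1}^n|\sigma_j-it\xi_j|=O^*(nt^2+dt)$. Summing (19) therefore gives
$$(1-\theta)\Phi(\mathbf 1,\varepsilon,\delta)=\sum\varepsilon_j+|\theta|\sum\delta_j+\tfrac{1+\theta}2\,t^2Q(\rho)+O^*\big((d+1)t+nt^3\big).$$
By the choice of $g_a$, we have $\log|G_j|=-\operatorname{Re}\varepsilon_j/(1-\theta)+O(t^3)$. So the first-order terms cancel in (10), and Lemma 3.1 c) yields
$$\log|\det F|=\operatorname{Re}\Phi(\zeta,0,0)+\frac{1+\theta}{2(1-\theta)}\,t^2\sum\mathcal E+O^*\big((d+1)t+nt^3\big).\tag{20}$$
The sum runs over the $d+1$ walks, and its coefficient $\frac{99}{202}t^2$ exceeds $\beta$.

For a negative input, $\sum\mathcal E\le-n+O^*(d+1)$. Since $h^{-1}=O^*(1)$, the bound (18) absorbs all terms proportional to $d$ when $t$ is small. This gives the first claim.

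For a positive input, follow the walk of Proposition 2.1 b), with all $k_j=0$ and all signs $+$. Then $d=0$ and $\Phi(\zeta,0,0)=O(1)$, so (20) gives the second claim. ∎

**Proof of Theorem 5.1.** Suppose the input is negative, and let $B\in M$. Define
$$X_{jl}=(-1)^{j-l-1}\det B_{[l+1,j-1]}\quad(j>l),\qquad X_{jl}=0\quad(j\le l),$$
where the empty determinant is $1$. By Proposition 5.2, the diagonals of $X$ decay exponentially, so $X$ is bounded. Expanding the determinants at either end gives $BX=XB=I$. Thus $0\notin\Sigma$. The sequence $(X_{j0})_{j\ge1}$ is a nonzero element of the kernel of the compression $B_+$. Taking $B$ with $B_+$ pseudoergodic, we get $0\in\Sigma_+$.

Now suppose that the input is positive and that $\lambda\in\Sigma_+\setminus\Sigma$. By (F2), every operator in $M_+$ has the eigenvalue $\lambda$. Normalise an eigenvector to have first entry $1$. Its $(n+1)$st entry is then $(-1)^n\det(F-\lambda I)$, where $F$ is the leading $n\times n$ section of that operator. So these determinants tend to zero for every operator in $M_+$.

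Take $B_+$ and $F_n$ from Proposition 5.2. Multiplying the diagonal of $B_+$ by $i^k$ and its subdiagonal by $(-1)^k$ gives another member of $M_+$. Its sections $F_n^{(k)}$ satisfy
$$|\det(F_n^{(k)}-\lambda I)|=|\det(F_n-i^{-k}\lambda I)|.$$
Choose $k$ so that $z=-i^{-k}\lambda$ is zero or satisfies $|\arg z|\le\pi/4$.

The matrix $F_n$ is similar to the symmetric tridiagonal matrix with the same diagonal and off-diagonal entries $\sqrt{u_j}$. For small $t$ we have $|v_j-1|\le0.12$ and $|\sqrt{u_j}|\le0.11$. By Gershgorin's theorem, every eigenvalue $z'$ of $F_n$ lies within $0.34$ of $1$, so $|\arg z'|<\pi/4$. Hence $|z'+z|\ge|z'|$, and
$$|\det(F_n^{(k)}-\lambda I)|\ge|\det F_n|\to\infty.$$
This contradiction shows that $\Sigma=\Sigma_+$. ∎

Recall that the joint spectral radius of a finite set $\mathcal T$ of matrices is
$$\varrho(\mathcal T)=\lim_{n\to\infty}\ \max_{T_j\in\mathcal T}\|T_n\cdots T_1\|^{1/n}.$$

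**Corollary 5.3** *For finite sets $\mathcal T$ of $2\times2$ matrices over $\mathbb Q(i)$, it is PSPACE-hard to decide whether $\varrho(\mathcal T)<1$. Given also $k$, it is PSPACE-hard to compute $\varrho(\mathcal T)$ to within $2^{-k}$.*

**Proof.** With $U,V$ as above, let $\mathcal T$ consist of the matrices $\begin{pmatrix}v&-u\\1&0\end{pmatrix}$, where $u\in U$ and $v\in V$. The products of length $n\ge2$ are exactly the matrices
$$\begin{pmatrix}\det F&-u\det F_{[2,n]}\\ \det F_{[1,n-1]}&-u\det F_{[2,n-1]}\end{pmatrix},\qquad F\in M_n,\ u\in U.$$
By Proposition 5.2, $\varrho\ge e^\beta$ for positive inputs and $\varrho\le e^{-\beta}$ for negative inputs. Also, $\log(1/\beta)$ is polynomially bounded. ∎

## 6 Norms of Inverses in Polynomial Space

Finally we prove a matching upper bound. We set $1/\|B^{-1}\|=0$ if $B$ is not invertible. The localisation argument below is a simple form of the one in [4].

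**Theorem 6.1** *Given finite $U,V,W\subset\mathbb Q(i)$ and $k$, the numbers $1/\|A^{-1}\|$ and $1/\|A_+^{-1}\|$ can be computed to within $2^{-k}$ in polynomial space.*

**Proof.** Let $\nu$ be the infimum of $\|Bx\|$ over all $B\in M$ and all finitely supported unit vectors $x$. By pseudoergodicity, $\nu=\inf_{\|x\|=1}\|Ax\|$. Transposing $A$ and reversing the order of the indices gives another pseudoergodic member of $M$. So the same formula holds for $A^\top$, and hence for $A^*$. It follows that $\nu=1/\|A^{-1}\|$.

Let $R\ge1$ be an integer bound on the moduli of the entries. For $n\ge2$, let $\chi_l$ be the indicator function of $\{l+1,\dots,l+n\}$. The commutator $B\chi_l-\chi_lB$ has at most four nonzero entries, and they lie in distinct rows. Therefore
$$\sum_l\|\chi_lx\|^2=n\|x\|^2,\qquad \Big(\sum_l\|B\chi_lx\|^2\Big)^{1/2}\le\sqrt n\,\|Bx\|+2R\|x\|.$$
Thus restricting $x$ to $n$ consecutive sites increases the infimum $\nu$ by at most $2R/\sqrt n$.

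Put $\eta=2^{-k-3}$ and $n=(2R/\eta)^2$. Choose a dyadic mesh size $h$, with polynomially many bits, such that $7Rh\sqrt n\le\eta$. For a threshold $b\in[0,4R]$ that is a multiple of $\eta$, consider the following nondeterministic algorithm. It guesses, from left to right, entries $x_1,\dots,x_n\in h\mathbb Z[i]$ of modulus at most $2$, together with the relevant entries of $B$. It accumulates $\|x\|^2$ and $\|Bx\|^2$, and accepts if $x\ne0$ and $\|Bx\|\le b\|x\|$.

The algorithm stores only a counter, a bounded number of entries, and two sums with fixed denominators. So it uses polynomial space. If it accepts, then $\nu\le b$.

Conversely, suppose $\nu<b-2\eta$. Then some $B$ and some unit vector $x$ supported on $n$ consecutive sites satisfy $\|Bx\|<b-\eta$. Rounding to the mesh moves $x$ by at most $h\sqrt n$. Since $\|B\|\le3R$, the rounded vector is accepted.

By Savitch's theorem [11], nondeterministic polynomial space equals deterministic polynomial space. Trying all thresholds in turn therefore determines $\nu$ to within $3\eta$.

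For $A_+$, take any one Toeplitz operator in $M_+$ and test whether it is invertible. This amounts to locating $0$ relative to one ellipse, which takes polynomial time. By (F1) and (F3), $1/\|A_+^{-1}\|$ equals $\nu$ if that operator is invertible, and equals $0$ otherwise. ∎

Theorems 4.1 and 6.1 together give:

**Corollary 6.2** *Given finite $U,V,W\subset\mathbb Q(i)$ and $k$, and the promise that one of the alternatives in (1) holds, deciding which one holds is PSPACE-complete. This remains true when $U=\{u\}$ and $W=\{w\}$ are fixed, with positive rationals $u\ne w$.*

**Remark 6.3** The reductions use complex entries, a number of letters that grows with the input, and exponentially small margins. They give no lower bound for real entries, for a bounded number of letters, or for accuracy that is only inverse polynomial. Theorem 4.1 does not cover $u=w$. For the exact questions "$0\in\Sigma$?", "$0\in\Sigma_+$?" and "$\Sigma=\Sigma_+$?", we have proved hardness only, and we do not know whether they are decidable.
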